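# A Short Proof that Probabilistic Serial Has No Efficient and Weakly Strategyproof Extension to Indifferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the random assignment problem with strict preferences, the probabilistic serial (PS) rule is efficient and weakly strategyproof with respect to stochastic dominance. Aziz, Luo and Rizkallah showed that, with $n\ge 3$ agents and $n$ objects, no rule that agrees with PS on strict profiles remains ex post efficient and weakly strategyproof once arbitrary indifferences are allowed. Their proof analyses trading cycles, shows that two efficiency notions coincide for three agents, and then adds agents to a three-agent example. We give a short, self-contained proof that needs none of these steps. It treats all $n\geq 3$ at once and compares one agent's probability of receiving her worst object under three reports.

## 1. Introduction

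The random assignment problem asks how to allocate $n$ objects to $n$ agents by lottery, one object each, on the basis of the agents' rankings. Lotteries are usually compared by stochastic dominance (SD). For strict rankings, the probabilistic serial (PS) rule of Bogomolnaia and Moulin [2] is SD-efficient, and hence ex post efficient. It is also weakly SD-strategyproof: no misreport gives an agent a lottery that strictly dominates the truthful one.

Can these properties be kept when agents may report ties? Call a rule on the domain of all weak orders an *extension of PS* if it agrees with PS whenever all reports are strict. Aziz, Luo and Rizkallah [1] gave a negative answer.

**Theorem** (Aziz, Luo and Rizkallah). *With $n\geq 3$ agents and $n$ objects, every ex post efficient extension of PS violates weak SD-strategyproofness.*

We prove this theorem directly from the definitions. One agent faces fixed reports from the others. If she starts eating where everyone else does, she receives less of her worst object than if she starts on an uncontested object $b$. By declaring a tie she can keep this advantage, and efficiency then forces the rule to pay her in $b$. This is a profitable lie for an agent whose favourite object is $b$.

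**Related Work.** The closest work is [1], whose arXiv version is our point of comparison. It first proves that trading cycles can be shortened until no agent or object repeats. It combines this with a characterization of SD-efficiency from [4] and a case analysis to show that ex post efficiency equals SD-efficiency for $n=3$. It then derives a contradiction from three profiles with three agents, and outlines how to add further agents and objects.

The plan of placing one tied report between two strict reports is taken from [1], and for $n=3$ our profiles are essentially the ones used there. Our proof differs in two ways. First, ex post efficiency is applied directly through a single swap, which removes both lemmas of [1] and the characterization behind them. Second, the profiles are chosen so that one formula gives the relevant PS probability in both strict profiles and for every $n$. No assignment matrix is computed, and there is no reduction to three agents.

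The swap is a standard device. Sethuraman and Ye [5, Theorem 1] use it to show that, for $n\ge3$, ex post efficiency, envy-freeness and weak SD-strategyproofness are incompatible on the domain of uniform weak preferences. Their result strengthens an impossibility of Katta and Sethuraman [4], who also introduced an SD-efficient extension of PS and showed that it is manipulable. Brandl, Brandt and Suksompong [3] prove an analogous non-extension theorem for random dictatorship in voting.

## 2. Preliminaries

Let $N=\{1,\dots,n\}$ be the set of agents and $O$ a set of $n$ objects. Each agent $i$ reports a complete and transitive relation $\succsim_i$ on $O$, which is *strict* if it has no ties. We write preferences as lists from best to worst.

A *random assignment* is a doubly stochastic matrix with rows indexed by $N$ and columns by $O$. Row $i$ is agent $i$'s *allocation*, a lottery over $O$. For an allocation $x$ and a set $S\subseteq O$, we write $x(S)=\sum_{o\in S}x(o)$. A *rule* maps every profile of reports to a random assignment.

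An assignment is *discrete* if all its entries are $0$ or $1$. A discrete assignment is *Pareto optimal* if no other discrete assignment makes some agent better off and no agent worse off. A rule is *ex post efficient* if its outcome is always a convex combination of Pareto optimal discrete assignments.

An allocation $x$ *strictly SD-dominates* $y$ under $\succsim_i$ if
$$x(\{o' : o'\succsim_i o\})\ \ge\ y(\{o' : o'\succsim_i o\})\qquad\text{for all } o\in O,$$
with strict inequality for some $o$. A rule is *weakly SD-strategyproof* if no agent, at any profile, can change her report and obtain an allocation that strictly SD-dominates her original allocation under her original preference.

PS is defined on strict profiles. Each object is one unit of a divisible good. From time $0$ on, each agent eats her best remaining object at unit speed. The amount of an object that she eats is her probability of receiving it. Since $n$ agents share $n$ units, the last object runs out exactly at time $1$.

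**Example 1.** Suppose agents $1$, $2$ and $3$ report $a,c,b$ and $a,b,c$ and $b,a,c$, respectively. Object $a$ runs out at time $1/2$. Agent $1$ then eats $c$ until time $1$ and receives $1/2$ of it. Agents $2$ and $3$ finish $b$ together and then split the other half of $c$. So agent $3$ receives $c$ with probability $1/4$ and $b$ otherwise.

## 3. Result

**Theorem 1.** *With $n\geq 3$ agents and $n$ objects, every ex post efficient extension of PS violates weak SD-strategyproofness.*

*Proof.* Suppose that $f$ is an ex post efficient and weakly SD-strategyproof extension of PS. Choose two distinct objects $b$ and $c$, and let $A$ be the set of the other $n-2\ge 1$ objects. In a preference list, $A$ stands for these objects in one fixed strict order. The reports of the first $n-1$ agents are held fixed:
$$
\begin{aligned}
\text{agent } 1:&\quad A,\ c,\ b\\
\text{agents } 2,\dots,n-1:&\quad A,\ b,\ c.
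\end{aligned}
$$
Let $x$, $x'$ and $x''$ be the allocations that $f$ gives agent $n$ when she reports, respectively,
$$
\begin{aligned}
\succsim_n:&\quad A,\ b,\ c\\
\succsim_n':&\quad b,\ A,\ c\\
\succsim_n'':&\quad \text{all objects other than } c \text{ tied, followed by } c.
\end{aligned}
$$

(i) *We have $x'(A)=0$ and $x(c)<x'(c)$.*

The first two profiles are strict, so $f$ agrees with PS on them. In each, let $t$ be the time at which $A$ runs out. Under $\succsim_n$, all $n$ agents start on $A$, so $t=\frac{n-2}{n}$. Under $\succsim_n'$, agent $n$ is still eating $b$ when the others finish $A$ at $t=\frac{n-2}{n-1}<1$. In particular, $x'(A)=0$.

In both profiles, agent $1$ turns to $c$ at time $t$. She cannot finish it alone, and the other $n-1$ agents all join her at the moment when nothing else is left. Hence $c$ lasts until time $1$, agent $1$ eats $1-t$ of it, and the others split the remaining $t$ equally. So agent $n$ receives $t/(n-1)$ of $c$. Since $t$ is smaller in the first profile, $x(c)<x'(c)$.

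(ii) *We have $x''(A)=0$.*

In the third profile, take any discrete assignment that gives agent $n$ an object of $A$, and let her swap with the holder of $b$. She is indifferent, and the holder of $b$ is better off. So no such assignment is Pareto optimal, and ex post efficiency gives $x''(A)=0$.

(iii) *Agent $n$ can manipulate.*

Under $\succsim_n''$, one allocation strictly SD-dominates another exactly when it puts less probability on $c$. An agent with this preference must not gain by reporting $\succsim_n$, so
$$x''(c)\ \le\ x(c)\ <\ x'(c).$$
By (i) and (ii), both $x'$ and $x''$ are lotteries over $b$ and $c$ alone. Thus $x''$ is obtained from $x'$ by moving positive probability from $c$ to $b$. An agent with preference $\succsim_n'$ ranks $b$ above $c$, so she obtains a strictly SD-dominating allocation by reporting $\succsim_n''$. This contradicts weak SD-strategyproofness. $\square$

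The proof uses efficiency at a single profile, and only to exclude an improving swap between two agents. It uses ties in a single report, which has two indifference classes. The larger class contains $n-1$ objects, whereas the construction in [1] ties only two. This makes no difference to the theorem, which concerns the full preference domain, and it is what lets one argument cover every $n\ge 3$.
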